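# Essential Graphs and Legal Merging of Components for Recursive Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studený proved that the essential graph of a Bayesian network is the largest chain graph without flags in its equivalence class, and that it can be reached by merging components. We extend this characterization to block-recursive models in which each conditional distribution follows an arbitrary hierarchical log-linear model containing all main effects. Such models are in general not determined by conditional independence. Each variable has finitely many values, at least two, and distributions are strictly positive. Two specifications are equivalent if they define the same set of distributions. Every equivalence class is shown to have a largest member, obtained by merging upwards each component whose parent set is a term of the model. For Bayesian networks with log-linear local structure, the essential graph is the largest member of a natural subclass. It is reached by a legal merging with two additional conditions, neither of which can be omitted. The proofs rest on an exact description of the interactions in marginal distributions, which also gives a combinatorial criterion for the inclusion of one model in another.

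*Keywords:* Chain graph; essential graph; legal merging; hierarchical log-linear model; model equivalence.

## 1. Introduction

A search among statistical models needs one representative for each model. For Bayesian networks the usual choice is the essential graph [1]. Studený [15] showed that it is the only equivalent chain graph without flags in which no two components can be legally merged, and that it is the largest such chain graph. Roverato [13] found this independently and treated the largest chain graphs of Frydenberg [5] in the same way; see also [17]. Representatives have since been constructed for the alternative Markov property of chain graphs [14], for directed graphs with cycles [4] and for separable mixed graphs [10].

All these results concern models defined by conditional independence. A conditional probability table, however, is often replaced by a logistic regression with selected interactions. Examples are Goodman's modified path models [6], sigmoid belief networks [11] and the factorizations attached to Bayesian hypergraphs [7]. Markov equivalent graphs can then define different models, even when they carry the same interaction terms. Asmussen and Edwards [2] determined when a recursive model of this kind coincides with a single log-linear model. We know of no earlier answer to the question of when two recursive models coincide.

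This paper extends the merging characterization to all block-recursive hierarchical log-linear models with main effects, for strictly positive distributions on a fixed finite sample space. There are three main results.

- Every equivalence class has a largest member, recognized by the absence of a feasible merging. Together with the family of terms, it is a complete invariant of the model (Theorem 3).
- If the class contains acyclic directed graphs, their essential graph again represents the model and is characterized by the absence of a legal merging (Theorem 4).
- The interactions occurring in each marginal of a model are determined exactly (Theorem 1). This decides inclusion between any two models (Corollary 1).

When all interactions permitted by the graph are present, Theorem 3 reduces to the results of [5,13,17] on largest chain graphs, and Theorem 4 reduces to the main theorem of [15]. The extensions in [4,10,14] go in other directions and are not contained in ours.

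## 2. Basic concepts

### 2.1. Graphical concepts

A *chain graph* $H$ over a finite non-empty set $N$ has lines $a - b$ and arrows $a\to b$, with at most one edge between two nodes. Its *components* are the maximal sets connected by lines. They must admit an ordering, called a *chain*, in which every arrow leads from an earlier component to a later one. Acyclic directed graphs are the chain graphs without lines.

We write $pa_H(v)$ for the set of parents of a node, and $pa_H(C)$ for the set of all parents of nodes of a component $C$. Nodes joined by a line are *neighbors*, and a set of pairwise neighbors is *complete*. A *flag* is an induced subgraph $a\to c - b$.

A *descending path* uses lines and forward arrows. The set $an_H(S)$ consists of $S$ and all nodes from which a descending path leads to $S$. A set $A$ is *ancestral* if $an_H(A)=A$; it is then a union of components. Subscripts are omitted when the graph is clear.

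### 2.2. Recursive log-linear models

For every $v\in N$ fix a finite set $X_v$ with $|X_v|\ge2$. The marginal of a distribution $p$ on $\prod_v X_v$ for $S\subseteq N$ is denoted by $p_S$.

**Definition 1.** A *scheme* is a pair $(H,\mathcal K)$, where $H$ is a chain graph and $\mathcal K$ is a family of non-empty subsets of $N$, called *terms*, such that:

- (K1) every singleton is a term, and $\{a,b\}$ is a term iff $a$ and $b$ are adjacent in $H$;
- (K2) for every term $T$ there is a component $C$ such that $T$ meets $C$, $T\subseteq C\cup pa(C)$, and every subset of $T$ meeting $C$ is a term.

The scheme is *directed* if $H$ has no lines.

The component in (K2) is unique, since it is the last one meeting $T$ in any chain. Let $\mathcal K_C$ be the family of terms belonging to $C$ in this way. Thus a term lies in $\mathcal K_C$ iff it meets $C$ and is contained in $C\cup pa(C)$. If $T\in\mathcal K_C$, then $T\cap C$ is complete, and each node of $T\setminus C$ is a parent of each node of $T\cap C$.

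The *model* $M(H,\mathcal K)$ is the set of distributions

$$p(x)=\prod_C \frac{\exp\sum_{T\in\mathcal K_C}\varphi_T(x_T)}{Z_C(x_{pa(C)})}, \tag{1}$$

where the *potentials* $\varphi_T$ are arbitrary real functions and $Z_C$ is the sum of the numerator over $x_C$. The factor of $C$ is the conditional distribution of $x_C$ given the earlier components. For ancestral $A$, the marginal $p_A$ is the product of the factors with $C\subseteq A$.

Every block-recursive hierarchical model with all main effects has this form. One draws an edge for each two-factor term and splits the blocks into their components.

A *hierarchical family* on $S$ is a family $\mathcal S$ of non-empty subsets of $S$ that contains the singletons and is closed under taking non-empty subsets. By $L(\mathcal S)$ we denote the space of sums of functions of $x_T$, $T\in\mathcal S$.

### 2.3. Equivalence class representation

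Two schemes are *equivalent* if their models are equal. By Corollary 2 below, equivalent schemes have the same terms and hence the same adjacencies. Among graphs with the same adjacencies, $H'$ is *larger* than $H$ if every arrow of $H'$ is an arrow of $H$.

The *essential graph* $G^*$ of a directed scheme $(G,\mathcal K)$ has the adjacencies of $G$. It has the arrow $a\to b$ if every equivalent directed scheme has this arrow, and its other edges are lines.

**Example 1.** Let $|N|=4$, let $\mathcal K$ consist of all sets with one or two elements, and let $G$ be one of the 24 acyclic orientations of the complete graph. For binary variables this is a sigmoid belief network. The 24 graphs are Markov equivalent and carry the same terms. Nevertheless, Theorem 3 shows that they define four different models, according to which node comes last.

**Remark 1.** Call a scheme *graphical* if, for each component $C$, the family $\mathcal K_C$ contains every set $T$ such that $T\cap C$ is non-empty and complete and each node of $T\setminus C$ is a parent of each node of $T\cap C$. Then (1) is the classical factorization for chain graphs [5,8], and equivalence of graphical schemes is ordinary Markov equivalence [9,12].

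For a directed graphical scheme, $\mathcal K$ is the support of the characteristic imset [16], together with the singletons. That imset determines the model of a Bayesian network. Example 1 shows that $\mathcal K$ does not determine the model in general.

## 3. Interactions in marginal distributions

**Definition 2.** Let $(H,\mathcal K)$ be a scheme, let $\emptyset\ne S\subseteq N$, and put $A=an(S)$. The *generators* are the terms contained in $A$ and the non-empty sets $pa(C)$ for components $C\subseteq A$. Two generators are *linked* if they share a node of $A\setminus S$. A *cluster* is the union of a class of the equivalence relation generated by linking. Let $\mathcal I_S$ be the family of non-empty subsets of $S$ that are contained in a cluster.

Clearly $\mathcal I_S$ is a hierarchical family on $S$.

**Theorem 1.** *Let $\mathcal S$ be a hierarchical family on $S$. Then $\log p_S\in L(\mathcal S)$ for every $p\in M(H,\mathcal K)$ if and only if $\mathcal I_S\subseteq\mathcal S$.*

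Sufficiency is the usual collapsibility computation, as in [2]. Necessity says that no interaction is lost through cancellation between potentials and normalizing functions. It strengthens the faithfulness theorems of [9,12], which concern conditional independence in graphical schemes, and it shares with them the use of generic parameters.

**Proof.** I. *The condition is sufficient.*

By (1), $p_A$ is a product of positive functions indexed by generators. Group them according to the classes in Definition 2. Each node of $A\setminus S$ occurs in only one group, so the sum over $x_{A\setminus S}$ factorizes. Hence $\log p_S\in L(\mathcal I_S)$.

II. *Necessity reduces to a claim about binary variables.*

Suppose first that $X_v=\{-1,1\}$ for all $v$, and put $\chi_T(x)=\prod_{v\in T}x_v$. By (K2), the model consists of the distributions $p_\theta$, $\theta\in\mathbb R^{\mathcal K}$, given by $\varphi_T=\theta_T\chi_T$. Expand

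$$\log (p_\theta)_S=\sum_{B\subseteq S}c^S_B(\theta)\,\chi_B .$$

The coefficients are real-analytic in $\theta$. By Step I, they vanish identically for non-empty $B\notin\mathcal I_S$. We shall prove:

$$c_B^S\not\equiv0\quad\text{for every } B\in\mathcal I_S. \tag{2}$$

This gives necessity in the binary case.

For general $X_v$, choose surjections $s_v:X_v\to\{-1,1\}$, and let $\mu_v(x_v)$ be the reciprocal of the size of the fibre containing $x_v$. If $q$ belongs to the binary model, then $p(x)=q(s(x))\prod_v\mu_v(x_v)$ has the form (1), because singletons are terms. If $\log p_S\in L(\mathcal S)$, subtract the functions $\log\mu_v$ and restrict each coordinate to one point of each fibre. This gives $\log q_S\in L(\mathcal S)$. So it suffices to prove (2), which we do by induction on $|A\setminus S|$.

III. *Claim (2) holds if $S=A$.*

If $B\in\mathcal K$, let $\theta_B$ be the only non-zero parameter. All normalizing functions are then constant, and $c^S_B=\theta_B$.

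If $B\in\mathcal I_S\setminus\mathcal K$, then (K2) shows that $B\subseteq pa(C)$ for some component $C\subseteq A$. Give the parameter $J$ to every line of $C$ and the parameter $\alpha$ to one singleton in $C$. For each $b\in B$, give the parameter $w$ to one arrow from $b$ into $C$. Let all other parameters be zero. Then $c_B^S$ is the coefficient of $\chi_B$ in $-\log Z_C$.

Let $C$ have $\ell$ lines. As $C$ is connected,

$$e^{-J\ell}Z_C\longrightarrow 2\cosh\Big(\alpha+w\sum_{b\in B}x_b\Big)\qquad(J\to\infty).$$

Put $g=\log\cosh$ and $m=|B|$. By Taylor's formula, the coefficient of $\chi_B$ in $g(\alpha+w\sum_b x_b)$ is $w^m g^{(m)}(\alpha)+O(w^{m+1})$. Since $g$ is not a polynomial, we can choose $\alpha$, then $w$, and then $J$ so that $c_B^S\neq0$.

IV. *The induction step reduces to subsets of one cluster.*

Let $C$ be the first component in a chain that meets $A\setminus S$, and take $h\in C\setminus S$. Then $P=pa(C)\subseteq S$. Put $S'=S\cup\{h\}$. Since $an(S')=A$, claim (2) holds for $S'$. Define

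$$D=\{b\in S:\{h,b\}\in\mathcal I_{S'}\}.$$

On passing from $S'$ to $S$, the clusters containing $h$ are united and the others are unchanged. Thus $\mathcal I_S$ consists of the non-empty subsets of $D$ and the members of $\mathcal I_{S'}$ not containing $h$.

Consider the odds

$$r(x)=\frac{p_\theta(x_h=1\mid x_S=x)}{p_\theta(x_h=-1\mid x_S=x)},\qquad \rho(y)=\frac{p_\theta(x_h=1\mid x_P=y)}{p_\theta(x_h=-1\mid x_P=y)} .$$

We have

$$\log r(x)=2\sum_{h\in T\in\mathcal I_{S'}}c^{S'}_T\,\chi_{T\setminus\{h\}}(x), \tag{3}$$

so $r(x)$ depends only on $x_D$. Moreover,

$$\log (p_\theta)_S(x)=\log (p_\theta)_{S'}(x,-1)+\log(1+r(x)).$$

Let $B\in\mathcal I_S$ with $B\not\subseteq D$. Then $B\in\mathcal I_{S'}$ and $B\cup\{h\}\notin\mathcal I_{S'}$. The last summand does not contribute to the coefficient of $\chi_B$, so

$$c_B^S=c^{S'}_B-c^{S'}_{B\cup\{h\}}=c_B^{S'}\not\equiv0 .$$

It remains to treat non-empty $B\subseteq D$.

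V. *There is a $\theta$ such that $r(x)\ne r(x')$ whenever $x_D\ne x'_D$, and $r(x)\neq\rho(y)$ for all $x,y$.*

A finite product of non-zero analytic functions on $\mathbb R^{\mathcal K}$ is non-zero. Hence each inequality may be treated separately.

For $\varepsilon\in\{-1,1\}^N$ put $(\varepsilon\theta)_T=\chi_T(\varepsilon)\theta_T$. Then $p_{\varepsilon\theta}(x)=p_\theta(\varepsilon x)$, and so $c_T^{S'}(\varepsilon\theta)=\chi_T(\varepsilon)c_T^{S'}(\theta)$. The functions $c^{S'}_T$, $T\in\mathcal I_{S'}$, are non-zero by induction and belong to distinct characters of this group action. They are therefore linearly independent. If $x_b\ne x'_b$ for some $b\in D$, then by (3) the function $c^{S'}_{\{h,b\}}$ occurs in $\log r(x)-\log r(x')$ with a non-zero coefficient. This difference is thus not identically zero.

For the second inequality, take a descending path $h=v_0,\dots,v_m$ whose only node in $S$ is $v_m$. Give the parameter 1 to its edges and 0 to all other terms. At most one arrow of the path enters any component, so by sign symmetry every normalizing function is constant. Hence $p_\theta(x)$ is proportional to $\exp\sum_i x_{v_{i-1}}x_{v_i}$. The path avoids $P$, so $\rho\equiv1$. With $\tau=\tanh 1$ we have

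$$r(x)=\frac{1+\tau^m x_{v_m}}{1-\tau^m x_{v_m}}\ne1 .$$

VI. *Claim (2) holds for non-empty $B\subseteq D$.*

Fix $\theta$ from Step V, with its odds $r$ and $\rho$. For $t>0$, obtain $\theta^t$ by adding $\frac12\log t$ to $\theta_{\{h\}}$. This changes only the factor of $C$. Because $P\subseteq S$,

$$(p_{\theta^t})_S(x)=(p_\theta)_S(x)\cdot\frac{1+t\,r(x)}{1+r(x)}\cdot\frac{1+\rho(x_P)}{1+t\,\rho(x_P)} .$$

Consequently,

$$\frac{d}{dt}\,c^S_B(\theta^t)=2^{-|S|}\sum_x\chi_B(x)\left(\frac1{t+1/r(x)}-\frac1{t+1/\rho(x_P)}\right).$$

Fix a configuration $x^\circ$ and consider this rational function at $t=-1/r(x^\circ)$. By Step V, the only fractions with a pole there are the first fractions for those $x$ with $x_D=x^\circ_D$. They all carry the sign $\chi_B(x^\circ)$, since $B\subseteq D$. The pole does not cancel, and so $c_B^S(\theta^t)$ is not constant in $t$. □

**Corollary 1.** *Let $(H,\mathcal K)$ and $(H',\mathcal K')$ be schemes. Let $C_1,\dots,C_m$ be a chain of $H'$, and put $A_j=C_1\cup\dots\cup C_j$. Then $M(H,\mathcal K)\subseteq M(H',\mathcal K')$ if and only if, for every $j$, each member of $\mathcal I_{A_j}$ that meets $C_j$ belongs to $\mathcal K'$. Here $\mathcal I_{A_j}$ is computed in $(H,\mathcal K)$.*

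*If the inclusion fails, the potentials for which (1) belongs to $M(H',\mathcal K')$ form a set of Lebesgue measure zero.*

**Proof.** Let $\mathcal S_j$ consist of $\mathcal K'_{C_j}$ and all non-empty subsets of $A_j\setminus C_j$. This is a hierarchical family on $A_j$. A positive distribution $p$ belongs to $M(H',\mathcal K')$ iff, for each $j$, the conditional distribution of $x_{C_j}$ given $x_{A_j\setminus C_j}$ has the form required in (1). The latter condition says that $\log p_{A_j}\in L(\mathcal S_j)$. Now apply Theorem 1. For the last assertion, these conditions are analytic equations in the potentials, and one of them does not hold identically. □

**Corollary 2.** *Let $(H,\mathcal K)$ and $(H',\mathcal K')$ be equivalent schemes.*

*(a) $\mathcal K=\mathcal K'$.*

*(b) If $C$ is a component of $H$ with $pa_H(C)\notin\mathcal K$, then every arrow of $H$ into $C$ is an arrow of $H'$.*

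**Proof.** By Theorem 1, the two schemes have the same families $\mathcal I_S$.

A term $T$ belongs to $\mathcal I_S$ for every $S\supseteq T$. Conversely, suppose that $T\in\mathcal I_{an(T)}$. Then $T$ is contained in a generator coming from a component $E\subseteq an(T)$. The inclusion $T\subseteq pa(E)$ is impossible, because a descending path leads from $E$ to $T$. Hence $T$ meets $E$ and is contained in a member of $\mathcal K_E$, so it is a term. We have shown that

$$T\in\mathcal K\iff T\in\mathcal I_{an(T)}\iff T\in\mathcal I_S\ \text{ for all }S\supseteq T. \tag{4}$$

This proves (a).

For (b), we may assume that $P=pa_H(C)$ is non-empty. Put $S=an_{H'}(P)$. Applying (4) in $H'$ gives $P\notin\mathcal I_S$. If $C$ met $S$, then $P$ would be a generator for $S$ in $H$, and so $P\in\mathcal I_S$. Therefore $C\cap S=\emptyset$. Every edge of $H'$ between $P$ and $C$ must then be an arrow into $C$. □

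## 4. Merging of components

**Definition 3.** Let $U$ and $C$ be components of a scheme $(H,\mathcal K)$ such that $pa(C)\in\mathcal K_U$. The *feasible merging* of $C$ into $U$ replaces all arrows from $U$ to $C$ by lines and leaves $\mathcal K$ unchanged.

Thus a component can be merged into another one exactly when its parent set is a term.

**Theorem 2.** *Feasible merging produces an equivalent scheme. In it, $U\cup C$ is a component with parent set $pa_H(U)$. The other components and their parent sets are unchanged.*

**Proof.** Put $P=pa_H(C)$ and $Q=pa_H(U)$. Then $P$ meets $U$ and $P\setminus U\subseteq Q$.

I. *The result is a scheme.*

In a chain of $H$, move $C$ to the position directly after $U$. This is still a chain, since $P\subseteq U\cup Q$. Uniting the two components gives a chain of the new graph, with the stated parent sets.

Condition (K1) is unaffected. Condition (K2) needs checking only for $T\in\mathcal K_C$. Such a term lies in $U\cup C\cup Q$. A subset of it that meets $U\cup C$ either meets $C$, or is a subset of $P\in\mathcal K_U$ meeting $U$. In both cases it is a term. The terms of the new component are those in $\mathcal K_U\cup\mathcal K_C$.

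II. *The model is unchanged.*

Let $\Phi_U$ and $\Phi_C$ denote sums of potentials over $\mathcal K_U$ and $\mathcal K_C$. The product of the factors of $U$ and $C$ in (1) is

$$\exp\big(\Phi_U+\Phi_C-\log Z_C(x_P)\big)\big/Z_U(x_Q).$$

Since $P\in\mathcal K_U$, the function $\log Z_C$ can be absorbed into $\varphi_P$. The product is therefore an admissible factor for $U\cup C$.

Conversely, take a factor for $U\cup C$ proportional to $\exp(\Phi_U+\Phi_C)$. Its marginal for $x_U$ is proportional to $\exp(\Phi_U+\log Z_C(x_P))$, and its conditional for $x_C$ is $\exp(\Phi_C)/Z_C(x_P)$. These are admissible factors for $U$ and $C$. □

Join a component $C$ of $H$ to $U$ whenever $pa(C)\in\mathcal K_U$. Each component is joined in this way to at most one earlier component. We obtain a forest whose roots are the components with $pa(C)\notin\mathcal K$. Let $H^\infty$ arise from $H$ by turning into lines all arrows whose two ends belong to the same tree.

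**Theorem 3.** *(a) Every sequence of feasible mergings that starts at $(H,\mathcal K)$ and cannot be continued ends at $(H^\infty,\mathcal K)$. Each component of $H^\infty$ is the union of a tree and has the parent set of its root.*

*(b) Two schemes $(H,\mathcal K)$ and $(H',\mathcal K')$ are equivalent if and only if $\mathcal K=\mathcal K'$ and $H^\infty=(H')^\infty$.*

*(c) The scheme $(H^\infty,\mathcal K)$ is the largest in its equivalence class. It is the only member of the class in which no feasible merging is possible.*

**Proof.** (a) We show by induction that each current component is the union of a subtree of the forest, and has the parent set in $H$ of the top component of that subtree.

Suppose that a current component with top $C$ is merged into another one. Then $P=pa_H(C)$ is a term, belonging in $H$ to some $\mathcal K_U$. The set $P$ meets $U$ and lies in $an_H(U)$, and descending paths survive merging. So the last current component meeting $P$ is the one containing $U$. The merging therefore follows the edge of the forest from $C$ to $U$, and Theorem 2 gives the parent set of the union. The process stops exactly when all the tops are roots.

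(b) Sufficiency follows from (a) and Theorem 2. If the schemes are equivalent, then $\mathcal K=\mathcal K'$ by Corollary 2(a). No component of $H^\infty$ or $(H')^\infty$ has a term as its parent set. By Corollary 2(b), each of the two graphs has all the arrows of the other. They have the same adjacencies, so they are equal.

(c) By (a) and (b), every member of the class is transformed into $(H^\infty,\mathcal K)$ by turning arrows into lines through feasible mergings. This gives both assertions. □

**Remark 2.** For a graphical scheme, $pa(C)\in\mathcal K_U$ means that $K=pa(C)\cap U$ is non-empty and complete, and that each node of $pa(C)\setminus U$ is a parent of each node of $K$. This is the feasible merging of [13,17]. These two properties also show that a feasible merging does not change the family of sets described in Remark 1. Hence every scheme equivalent to a graphical one is graphical, and $H^\infty$ is then Frydenberg's largest chain graph. The case in which $H^\infty$ is undirected corresponds to the problem studied in [2].

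## 5. Characterization of essential graphs

The essential graph of a directed scheme may have more arrows than $G^\infty$. For Bayesian networks the difference is accounted for by excluding flags. In general a stronger restriction is needed.

**Definition 4.** Given an ordering $c_1,\dots,c_m$ of a component $C$, the *boundary* of $c_j$ consists of its parents and its earlier neighbors. The ordering is *perfect* if the boundary of $c_j$ belongs to $\mathcal K_C$ for every $j\ge2$. A scheme is *rootable* if every node is the first node of some perfect ordering of its component.

Every directed scheme is rootable.

**Lemma 1.** *Let $C$ be a component of a scheme.*

*(a) An ordering of $C$ is perfect provided that every boundary which meets $C$ is a term.*

*(b) The first node of a perfect ordering of $C$ has parent set $pa(C)$.*

*(c) If the scheme is rootable and $c\in C$, then $pa(c)=pa(C)$. If moreover $|C|\ge2$, then $pa(C)\cup\{c\}\in\mathcal K_C$.*

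**Proof.** (a) The earlier neighbors of each node form a complete set. Take a shortest path in $C$ from $c_1$ to $c_j$, where $j\geq 2$. If its latest node were an inner node, the two nodes next to it on the path would be neighbors, and the path could be shortened. So $c_j$ is the latest node, and its boundary meets $C$.

(b) For $j\ge2$, the boundary of $c_j$ is a member of $\mathcal K_C$ containing some $c_i$ with $i<j$. Hence $pa(c_j)\subseteq pa(c_i)$. By induction, $pa(c_j)\subseteq pa(c_1)$ for all $j$.

(c) The first assertion follows from (b). In a perfect ordering beginning with $c$, the boundary of the second node is then $pa(C)\cup\{c\}$. □

**Lemma 2.** *(a) Choose a perfect ordering of each component of a scheme $(H,\mathcal K)$, and direct each line towards its later end. The result is an equivalent directed scheme.*

*(b) Let $(G,\mathcal K)$ be a directed scheme, let $R$ be a component of $G^\infty$, and let $v\in R$. Every subset of $pa_G(v)$ that meets $R$ is a term.*

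**Proof.** (a) The resulting graph is acyclic. If $T\in\mathcal K_C$, the last node of $T\cap C$ has all other nodes of $T$ as parents, and every subset of $T$ containing that node is a term. So we obtain a directed scheme.

In this scheme the parent set of $c_j$ is its boundary. By Lemma 1(b), we can feasibly merge $\{c_j\}$ into $\{c_1,\dots,c_{j-1}\}$ for $j=2,\dots,m$ in turn. Doing so for every component restores $H$, and Theorem 2 applies.

(b) Suppose that $pa_G(v)$ meets $R$. By Theorem 3(a), $v$ is not the root of its tree, so $pa_G(v)$ is a term. In $G^\infty$ this term meets $R$ and is contained in $R\cup pa(R)$. Apply (K2) to $(G^\infty,\mathcal K)$. □

**Definition 5.** Let $(H,\mathcal K)$ be rootable. Consider a feasible merging of $C$ into $U$, and put $P=pa(C)$ and $K=P\cap U$. The merging is *legal* if:

- (L1) $pa(U)\subseteq P$;
- (L2) some perfect ordering of $U$ begins with the nodes of $K$;
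- (L3) $(P\setminus\{k\})\cup\{c\}$ is a term for some $k\in K$ and $c\in C$.

**Lemma 3.** *A legal merging produces a rootable scheme.*

**Proof.** Put $Q=pa(U)$, so that $P=K\cup Q$. By Lemma 1(c), each node of $U$ has parent set $Q$ and each node of $C$ has parent set $P$ before the merging. Only the new component $U\cup C$ has to be considered.

To begin with $u\in U$, take a perfect ordering of $U$ beginning with $u$, followed by a perfect ordering of $C$. The first node of $C$ has boundary $P\in\mathcal K_U$, and the other boundaries are unchanged.

To begin with $c\in C$, choose $k\in K$ such that $T=(P\setminus\{k\})\cup\{c\}$ is a term. Such a $k$ exists by (L3) if $C=\{c\}$, and by Lemma 1(c) otherwise. List the nodes in this order:

1. the node $c$;
2. the nodes of $K$, with $k$ last;
3. the rest of a perfect ordering of $C$ beginning with $c$;
4. the nodes of $U\setminus K$, in the order given by (L2).

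The boundary of a node of $K$ is a subset of $T\in\mathcal K_C$ containing $c$, so it is a term. The nodes of the third group keep their boundaries. So do those of the fourth group, since they are not adjacent to $C$. □

**Lemma 4.** *Let $(H,\mathcal K)$ be a rootable scheme in which no legal merging is possible, and let $(G,\mathcal K)$ be an equivalent directed scheme. Then every arrow of $H$ is an arrow of $G$.*

**Proof.** Fix an ordering $\sigma$ of $N$ in which all arrows of $G$ point forward. We use induction along a chain of $H$. Let $C$ be a component with parent set $P$, and assume the assertion for arrows into earlier components. If $P\notin\mathcal K$, Corollary 2(b) applies.

Otherwise $P\in\mathcal K_U$ for some $U$. Put $K=P\cap U$ and $Q=pa_H(U)$. By Theorem 3, $U$ and $C$ lie in one component $R$ of $H^\infty=G^\infty$. By Lemma 1(c) and the induction hypothesis, each node of $Q$ is a parent in $G$ of each node of $U$.

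Let $k$ be the last node of $K$ in $\sigma$. As $P\setminus K\subseteq Q$, it is also the last node of $P$. If $k$ precedes all nodes of $C$, we are done. Suppose instead that some $c\in C$ precedes $k$. We show that the merging of $C$ into $U$ is legal, which is a contradiction.

I. *Conditions (L1) and (L3) hold.*

The set $K$ is complete in $H$, and $c$ is adjacent to $k$ by Lemma 1(c). Hence

$$pa_G(k)\supseteq Q\cup(K\setminus\{k\})\cup\{c\}.$$

By Lemma 2(b), every subset of $pa_G(k)$ containing $c$ is a term. This gives (L3).

It also shows that every node of $pa_G(k)\cap(U\cup Q)$ is adjacent to $c$, and therefore belongs to $P$. We obtain (L1), and in addition:

$$\text{every neighbor of }k\text{ in }H\text{ that precedes }k\text{ in }\sigma\text{ belongs to }K. \tag{5}$$

II. *Condition (L2) holds.*

Let $W$ consist of $k$ and the nodes of $U$ that precede it in $\sigma$, so that $K\subseteq W$. Let $\pi$ be a perfect ordering of $U$ beginning with $k$. Order $U$ by taking first $K$, then $W\setminus K$ according to $\pi$, and finally $U\setminus W$ according to $\sigma$. By Lemma 1(a), it suffices to show that each boundary meeting $U$ is a term.

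The boundary of a node of $K$ is a subset of $K\cup Q=P\in\mathcal K_U$, which settles these nodes.

Let $w\in W\setminus K$, and suppose that a neighbor $k'\in K$ of $w$ comes after $w$ in $\pi$. Then $k'\ne k$, and both $w$ and $k$ lie in the boundary of $k'$ for $\pi$. So $w$ is a neighbor of $k$, contrary to (5). It follows that the new boundary of $w$ is contained in its boundary for $\pi$, which is a member of $\mathcal K_U$. If it meets $U$, it is a term.

Finally, the boundary of $u\in U\setminus W$ is contained in $pa_G(u)$. If it meets $U\subseteq R$, it is a term by Lemma 2(b). □

**Theorem 4.** *Let $(G,\mathcal K)$ be a directed scheme with essential graph $G^*$. Let $\mathcal H$ be the set of chain graphs $H$ for which $(H,\mathcal K)$ is a rootable scheme equivalent to $(G,\mathcal K)$. Then $G^*$ belongs to $\mathcal H$ and is its largest member. A graph $H\in\mathcal H$ equals $G^*$ if and only if no legal merging is possible in $(H,\mathcal K)$.*

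**Proof.** Suppose that $H\in\mathcal H$ admits no legal merging. By Lemma 4, its arrows occur in every equivalent directed scheme. For a line $a - b$ of $H$, there is a perfect ordering beginning with $a$ and another beginning with $b$. By Lemma 2(a), both directions occur in equivalent directed schemes. Hence $H=G^*$.

Now start from any member of $\mathcal H$, for instance $G$, and perform legal mergings for as long as possible. By Theorem 2 and Lemma 3, we remain in $\mathcal H$. The number of components decreases, so the process stops, and by the first paragraph it stops at $G^*$. Thus $G^*\in\mathcal H$, and $G^*$ is larger than the starting graph.

A legal merging in $G^*$ would produce a strictly larger member of $\mathcal H$. So none is possible. □

**Remark 3.** A graphical scheme is rootable iff its graph has no flags and its components are chordal. Necessity follows from Lemma 1(c) and the existence of perfect orderings. For sufficiency, maximum cardinality search [18] shows that any non-empty complete set in a connected chordal graph can begin an ordering in which the earlier neighbors of every node but the first form a non-empty complete set.

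The same fact makes (L2) automatic for these schemes, and (L3) is automatic as well. What remains of Definition 5 is that $K$ is non-empty and complete and $pa(U)=pa(C)\setminus U$. These are the conditions of Definition 1 in [15]. Hence Theorem 2 and Corollary 4 of that paper are the graphical case of Theorem 4.

**Example 2.** Neither of the two additional conditions can be omitted.

Let $G$ be the complete acyclic directed graph with ordering $a,b,c,d$. Let the terms be the singletons, the pairs and $\{a,b,c\}$. The nodes $a,b,c$ can be legally merged. The merging of $\{d\}$ into them is feasible and satisfies (L1) and (L2), but not (L3). So the three arrows into $d$ belong to $G^*$. On the other hand, $G^\infty$ is undirected and has no flags. The characterization by flags therefore fails for this scheme.

Next add the term $\{a,b,d\}$, and a node $e$ with parents $c,d$ and terms $\{e\},\{c,e\},\{d,e\}$. Now $U=\{a,b,c,d\}$ is formed by legal mergings. The merging of $\{e\}$ into $U$ is feasible and satisfies (L1) and (L3). An ordering of $U$ beginning with $c,d$ has $\{a,c,d\}$ or $\{b,c,d\}$ as its last boundary, and neither is a term. So (L2) fails, and $c\to e$ and $d\to e$ belong to the essential graph.

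## 6. Algorithms

Assume that each $\mathcal K_C$ is given by the list of its maximal members. Whether a set is a term can then be decided in polynomial time. The graph $H^\infty$ needs one such test for each component, so Theorem 3(b) is a polynomial-time test for equivalence.

The criterion in Corollary 1 can also be checked in polynomial time. The family $\mathcal I_S$ is unchanged if only the listed terms and the parent sets are used as generators. It then suffices to test the intersections of the clusters with $A_j$.

Condition (L2) can be tested greedily once feasibility and (L1) are known. Start with $R=U$. Repeatedly delete from $R$ a node outside $K$ whose neighbors in $R$, together with $pa(U)$, form a member of $\mathcal K_U$. If $R=K$ is reached, then $K$ followed by the deleted nodes in reverse order is a perfect ordering.

Conversely, suppose that (L2) holds. Deletions keep $R$ connected, because the remaining neighbors of a deleted node form a complete set. As long as $R\ne K$, the last node of $R$ in the ordering from (L2) can therefore be deleted.

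As in [15], the search for pairs of components can be replaced by a single pass through the nodes.

**GUIDED ALGORITHM**

*Let $(G,\mathcal K)$ be a directed scheme, and let $a_1,\dots,a_n$ be an ordering in which all arrows point forward. Put $H^1=G$. For $j=2,\dots,n$, obtain $H^j$ by legally merging $\{a_j\}$ into a component of $H^{j-1}$ if this is possible, and put $H^j=H^{j-1}$ otherwise.*

**Theorem 5.** *The guided algorithm returns $H^n=G^*$. It runs in polynomial time when the terms are given by the lists above.*

**Proof.** The running time follows from the preceding tests. All the schemes $(H^j,\mathcal K)$ are rootable and equivalent. Each component grows from its first node by the addition of later nodes, and it keeps the parent set of that first node. By Theorem 4, it suffices to show that $H^n$ admits no legal merging.

Suppose that $C$ can be legally merged into $U$ in $H^n$. Let $a_j$ be the first node of $C$, so that $P=pa(C)=pa_G(a_j)$. The set $U_0=U\cap\{a_1,\dots,a_{j-1}\}$ is a component of $H^{j-1}$. It contains $K=P\cap U$ and has the same parent set as $U$. Hence the merging of $\{a_j\}$ into $U_0$ was feasible and satisfied (L1).

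Restrict to $U_0$ a perfect ordering of $U$ beginning with $K$. Boundaries can only shrink, so the restriction is perfect by Lemma 1(a). This gives (L2). Condition (L3) is inherited if $C=\{a_j\}$, and it follows from Lemma 1(c) otherwise.

The algorithm would therefore have merged $\{a_j\}$ into $U_0$. This contradicts the choice of $a_j$ as the first node of its component. □

## 7. Conclusions

For strictly positive distributions of finitely valued variables, merging of components characterizes equivalence of all recursive hierarchical log-linear models with main effects. A single condition, that the parent set is a term, leads to the largest member of an equivalence class. Conditions (L1)–(L3) lead to the essential graph of its directed members.

Models with structural zeros and non-hierarchical models are not covered. One further question matters for local search. Corollary 1 decides inclusion, but it does not supply a sequence of elementary steps between nested models, as Chickering's theorem [3] does for Bayesian networks. We leave open whether mergings, their inverses and additions of terms always suffice.
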